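# A Short Proof of the Accurate Refinement Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that predicts only some features of its observations may have to remember other features in order to predict them correctly. For systems with finitely many actions and observations and finite linear dimension $n$, a theorem of Talvitie, Wolfe and Singh says that a minimal accurate refinement of the features can be found from tests of length at most $n$ and histories of length less than $n^2$. We give a short, self-contained proof. It compares a history with its own aggregate and applies one triangular-matrix lemma twice. It needs no reduction to pairs of observations and no case distinction for observations that never occur in the same context. It also covers systems in which some sequences have probability zero, where the original reduction can fail.

## 1 Introduction and Preliminaries

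A model of a complex environment can often be made smaller by treating certain observations as identical. Whether this spoils the predictions that the agent cares about is a question about infinitely many pasts and futures. Talvitie, Wolfe, & Singh (2008), hereafter TWS, bound the lengths that must be examined. The purpose of this paper is to give a simpler proof of their theorem, with no added assumptions.

Fix finite sets $\mathcal A$ of actions and $\mathcal O$ of observations. A *word*, or *test*, is a sequence $w=a_1o_1\dots a_ko_k$, and its length is $|w|=k\ge 0$. We write $p(w)$ for the probability of seeing its observations when its actions are taken from the start. A *history* is a word $h$ with $p(h)>0$. The *prediction* of a test $t$ at $h$ is $p(t|h)=p(ht)/p(h)$. If $p(w)=0$, then $p(wt)=0$ for every $t$.

### 1.1 System Dynamics Matrix

The system dynamics matrix $\mathcal D$ has entry $p(t|h)$ in row $h$ and column $t$. Its rank $n$ is the *linear dimension* of the system (Singh, James, & Rudary 2004), and is finite throughout this paper. Including the empty test does not change the rank, since its column is the sum of the one-step columns for any fixed action.

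Because $\mathcal D$ has rank $n$, we can write $p(t|h)=\sum_{i=1}^n \xi_i(h)\,y_i(t)$. Put $x_i(w)=p(w)\xi_i(w)$ if $w$ is a history, and $x_i(w)=0$ otherwise. Extend $p$, $x_i$ and $y_i$ to finite sets of words by summing over the set. Then

$$p(UV)=\sum_{i=1}^n x_i(U)\,y_i(V) \tag{1}$$

whenever each of $U$ and $V$ is a word or a set of words of one length. Here $UV$ is the set of concatenations. This identity is the only use that the main proof makes of the linear dimension.

### 1.2 Observation Aggregation

We are given a partition $\hat{\mathcal O}$ of $\mathcal O$, the *partition of interest*. A *set test* is a sequence $T=a_1O_1\dots a_kO_k$ with each $O_i\in\hat{\mathcal O}$. We identify it with the set of words $a_1o_1\dots a_ko_k$ such that $o_i\in O_i$ for all $i$, and put $p(T|h)=p(hT)/p(h)$.

Let $\mathcal P$ be a refinement of $\hat{\mathcal O}$. The *aggregate* $[w]$ of a word $w$ is the set of all words that have the same actions as $w$ and whose observations lie, step by step, in the same blocks of $\mathcal P$ as those of $w$. Words of probability zero are included, so

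$$[uv]=[u][v]. \tag{2}$$

An agent that sees only the blocks of $\mathcal P$ makes the prediction

$$p(T|[h])=\frac{p([h]T)}{p([h])}=\sum_{\text{histories } h'\in[h]}\frac{p(h')}{p([h])}\;p(T|h'). \tag{3}$$

Set tests are always formed from $\hat{\mathcal O}$, and aggregates from $\mathcal P$.

**Definition 1.** *The refinement $\mathcal P$ is* accurate *if $p(T|h)=p(T|[h])$ for every history $h$ and set test $T$.*

**Definition 2.** *An accurate refinement is* minimal *if no strictly coarser partition is an accurate refinement of $\hat{\mathcal O}$.*

### 1.3 Main Theorem

We prove Theorem 1 of TWS in the following explicit form.

**Theorem 1.** *Take any system with finite action and observation sets and finite linear dimension $n$, and any partition of interest $\hat{\mathcal O}$. Say that a refinement $\mathcal P$ of $\hat{\mathcal O}$* passes *if*

$$p(T|h)=p(T|h')$$

*for all set tests $T$ of length less than $n$ and all histories $h,h'$ of length less than $n^2$ with $[h]=[h']$. Then $\mathcal P$ is accurate if and only if it passes. A minimal accurate refinement can therefore be found from these predictions alone, by choosing a passing refinement with the fewest blocks.*

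## 2 Relationship to Earlier Work

The only earlier proof we know of is that of TWS, which has four parts.

1. Their Lemmas 1–3 reduce the problem to histories that differ at a single step, and construct the refinement from the resulting relation on observations.
2. Their Lemmas 4 and 5 bound the test length. Lemma 4 is stated without proof.
3. Their Lemma 6, Theorem 3 and Lemma 7 bound the history length. They introduce a matrix indexed by pairs of histories and pairs of tests, and repeatedly delete matching segments from two histories.
4. An appendix treats observations that never occur in the same context, using a second lemma stated without proof.

We keep the linear algebra of the third part. Clearing denominators, counting $n^2$ products and finding a triangular matrix are all ideas present there. The rank arguments also have a longer history in the theory of weighted automata (Schützenberger 1961; Carlyle & Paz 1971; Paz 1971), for which see the notes of Kiefer (2020). In particular, our Lemma 1 is the classical bound on the shortest word in the support of a series of finite rank. We prove it directly, without constructing an automaton.

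The simplification comes from applying that lemma to the error of a whole candidate partition, measured between a history and its own aggregate. This error is a function of one word and one set test, so the same lemma bounds the length of each argument. Minimality then follows by counting blocks. The first and fourth parts disappear, and the second and third each reduce to one identity.

Removing the first part also closes a gap. That reduction can pass through words of probability zero, and the partition it constructs can then be inaccurate. Appendix A gives an example.

## 3 Finding an Accurate Refinement

Fix a refinement $\mathcal P$. For any word $w$ and set test $T$, define the *error*

$$e(w,T)=p(wT)\,p([w])-p(w)\,p([w]T).$$

If $p(w)=0$, both terms vanish. Otherwise the error equals $p(T|w)-p(T|[w])$ multiplied by the positive number $p(w)p([w])$. Thus $\mathcal P$ is accurate exactly when $e$ is identically zero. The following lemma will show that a nonzero error must appear early.

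**Lemma 1.** *Let $f$ be a real function on the finite strings over an alphabet. Suppose there are functions $\alpha_1,\dots,\alpha_r$ and $\beta_1,\dots,\beta_r$ such that $f(uv)=\sum_{s=1}^r\alpha_s(u)\beta_s(v)$ for all strings $u,v$. If $f$ is not identically zero, then it is nonzero on a string of length less than $r$.*

*Proof.* Let $w$ be a shortest string with $f(w)\ne0$, and let $k=|w|$. For $0\le i\le k$, write $w=u_iv_i$ with $|u_i|=i$. The matrix $\big(f(u_iv_j)\big)_{0\le i,j\le k}$ has rank at most $r$ by hypothesis. Its diagonal entries equal $f(w)$. Its entries with $i<j$ vanish, because $u_iv_j$ is then shorter than $w$. So its rank is $k+1$, and $k<r$. □

### 3.1 Bounding Test Length

**Lemma 2.** *If $e(w,T)\neq0$, then $e(w,T')\ne0$ for some set test $T'$ with $|T'|<n$.*

*Proof.* Set tests are the strings over $\mathcal A\times\hat{\mathcal O}$. For set tests $U$ and $V$, Equation 1 gives

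$$e(w,UV)=\sum_{i=1}^n\Big(p([w])\,x_i(wU)-p(w)\,x_i([w]U)\Big)\cdot y_i(V).$$

Apply Lemma 1 to $e(w,\cdot)$ with $r=n$. □

### 3.2 Bounding History Length

**Lemma 3.** *If $e(w,T)\ne0$, then $e(w',T)\ne0$ for some word $w'$ with $|w'|<n^2$.*

*Proof.* For words $u$ and $v$, Equations 1 and 2 give

$$e(uv,T)=\sum_{i,j=1}^n x_i(u)\,x_j([u])\cdot\Big(y_i(vT)\,y_j([v])-y_i(v)\,y_j([v]T)\Big).$$

Apply Lemma 1 to $e(\cdot,T)$ with $r=n^2$. □

*Proof of Theorem 1.* An accurate refinement passes by Definition 1. Suppose $\mathcal P$ is not accurate. Lemma 2 followed by Lemma 3 gives $e(h,T)\ne0$ with $|T|<n$ and $|h|<n^2$. Hence $h$ is a history, and $p(T|h)$ differs from the weighted average in Equation 3. Some history $h'\in[h]$ therefore has $p(T|h')\ne p(T|h)$, and $\mathcal P$ does not pass.

There are finitely many refinements, each requires finitely many comparisons, and the partition into singletons passes. So we can find a passing refinement with the fewest blocks. It is accurate, and it is minimal because any strictly coarser partition has fewer blocks. □

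This finishes the proof of the main theorem. The remaining sections are not needed for it.

### 3.3 Merging Algorithm

Enumerating all refinements can be avoided by greedy merging, a device that TWS use in their appendix. Start with the partition into singletons. Visit once each pair of observations that share a block of $\hat{\mathcal O}$. If their current blocks differ, merge those blocks provided that the resulting partition passes. This examines at most $\binom{|\mathcal O|}{2}$ candidates, although each may still require exponentially many comparisons.

The output is accurate by Theorem 1. To see that it is minimal, note that refining a passing partition only removes comparisons, so the result still passes. Suppose an accurate refinement $\mathcal Q$ were strictly coarser than the output. Choose $o,o'$ that are together in $\mathcal Q$ but apart in the output. The merge proposed when this pair was visited refined $\mathcal Q$. It would therefore have been accepted, a contradiction.

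## 4 Sharper Bounds

TWS sharpen their test bound using the rank $\bar n$ of the *set test matrix* $\big(p(T|h)\big)$, whose rows are histories and whose columns are set tests. Our proof gives this sharpening too, along with a better history bound. Let $n_{\mathcal P}$ be the linear dimension of the *aggregate system*, in which each observation is replaced by its block of $\mathcal P$. Equation 1 shows that $\bar n\le n$ and $n_{\mathcal P}\le n$.

**Theorem 2.** *Under the assumptions of Theorem 1, a refinement $\mathcal P$ is accurate if and only if the comparisons of that theorem hold for set tests of length less than $\bar n$ and histories of length less than $n\,n_{\mathcal P}$.*

*Proof.* Lemma 2 uses Equation 1 only when $V$ is a set test. Factoring the set test matrix in place of $\mathcal D$ gives that case of Equation 1 with $\bar n$ terms. So Lemma 2 holds with $\bar n$ in place of $n$.

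In Lemma 3, the index $j$ comes from expanding $p([u][v])$ and $p([u][v]T)$. Here $[u]$ and $[v]$ are words of the aggregate system, and $T$ is a disjoint union of such words because $\mathcal P$ refines $\hat{\mathcal O}$. Equation 1 for the aggregate system expands these two probabilities with $n_{\mathcal P}$ terms. So Lemma 3 holds with $n\,n_{\mathcal P}$ in place of $n^2$. The rest of the proof is unchanged. □

TWS remark that they have no example needing histories longer than $\bar n^2$. The next example shows that no function of $\bar n$ alone can bound the history length.

**Example:** Fix $m\ge1$, take a single action, and let $b_1,b_2,\dots$ be independent fair bits. The observation at time $i$ is $(b_i,c_i)$, where $c_i=b_{i+1}$ if $m$ divides $i$, and $c_i=0$ otherwise. Let $\mathcal P=\hat{\mathcal O}$ group the observations by their first coordinate, so that $n_{\mathcal P}=1$.

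When the length of a history is a positive multiple of $m$, the next bit is known. These histories give two independent rows of the set test matrix, and every other row is their average. Hence $\bar n=2$, the partition $\mathcal P$ is inaccurate, and the shortest histories that show this have length $m$.

The matrix $\mathcal D$ has one distinct row for each nonzero residue of the length modulo $m$, and two for a known next bit. The row of the empty history is the average of those two. Thus $n\le m+1$, and Theorem 2 forces $n=m+1$. In this family the history bound of Theorem 2 is attained exactly.

## 5 Conclusions

The accuracy of a refinement amounts to the vanishing of one function of a word and a set test. Cutting the test expresses this function as a sum of $n$ products, and cutting the word expresses it as a sum of $n^2$ products. A triangular matrix turns each count into a length bound, and a minimal accurate refinement is then found by a finite search. As in the original theorem, the argument assumes exact predictions. Minimality refers to the partition, and we do not claim that the resulting aggregate system has the least possible linear dimension.

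## A Words of Probability Zero

In the terminology of TWS, two observations in one block of $\hat{\mathcal O}$ have a *violation* if exchanging them at a single step turns a history into another history with a different prediction for some set test. Both words must have positive probability for these predictions to be defined. Two observations are *comparable* if both can follow some common history and action.

Lemma 3 of TWS asserts that, when all observations are comparable, grouping those without violations gives a minimal accurate refinement. The argument moves between two histories by changing one observation at a time. However, the intermediate words need not be histories, and the conclusion can fail.

Take one action, the observations $0,1,2,z$, and $\hat{\mathcal O}=\{\{0,1,2\},\{z\}\}$. The system chooses one of the eight strings

$$000,\quad 01z,\quad 220,\quad 22z,\quad z00,\quad z20,\quad z1z,\quad zzz$$

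uniformly at random, emits it, and then repeats its last symbol forever. The matrix $\mathcal D$ has finitely many distinct rows, so its rank is finite. Every observation can follow the history $z$, so all observations are comparable.

The pairs $\{0,1\}$ and $\{1,2\}$ have violations, because $p(z|z1)=1$ while $p(z|z0)=p(z|z2)=0$. The pair $\{0,2\}$ has none, since only the following histories differ by a single exchange of $0$ and $2$:

- The one-step histories $0$ and $2$. After either, the next observation lies in $\{0,1,2\}$, and the system then emits $0$ forever or $z$ forever with equal probability.
- The histories $z00^k$ and $z20^k$, where $0^k$ denotes $k\ge0$ further zeros. After either, the system emits $0$ forever.

Grouping by absence of violations therefore gives $\{\{0,2\},\{1\},\{z\}\}$. This partition is not accurate, since it identifies $00$ with $22$ although

$$p(z|00)=0 \qquad\text{and}\qquad p(z|22)=\tfrac12.$$

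Single exchanges miss this difference because $02$ and $20$ both have probability zero. The check in Theorem 1 compares $00$ with $22$ directly.
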